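\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\hF}{\mathcal{F}}
\newcommand{\hL}{\mathcal{L}}
\DeclareMathOperator{\bIm}{Im}
\DeclareMathOperator{\bRe}{Re}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{A Short Proof of the Koopman Operator-Based Sampling Theorem by Halving the Sampling Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sampling theorem says how fast a signal must be sampled if no information is to be lost. For signals in a generator-bounded space, Zeng, Liu, and Yuan expressed the critical sampling frequency through the imaginary part of the Koopman spectrum, using a theorem on operator logarithms. In this work, their result is derived from one short parity argument: if a signal sampled above the critical frequency has zero samples, then the $z$-transform of its samples at half the period is even, and Liouville's theorem forces it to vanish. This shows that a sampling frequency above the critical one is necessary and sufficient for 1) recovering the generator, on some such space, as the unique principal logarithm of the Koopman operator; and 2) excluding every other signal that has the same samples and no larger critical frequency. Statements about samples assume that point evaluation is continuous. This holds in all examples of the original paper, and we show that it cannot be omitted. The proof of the theorem needs no holomorphic functional calculus, approximation theorem, or Phragm\'en--Lindel\"of estimate.
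\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{digital} system sees a continuous-time signal only through its discrete-time (DT) samples. It is therefore important to know when the samples identify the signal. The Nyquist-Shannon sampling theorem \cite{shannon} settles this question for band-limited signals, but it leaves out signals as simple as a damped oscillation.

Zeng, Liu, and Yuan \cite{zly} covered such signals by replacing the Fourier spectrum with the spectrum of the generator $L$ of the Koopman operator $U^\tau$. Their main result \cite[Theorem 1]{zly} states that a signal is free of aliasing exactly when the sampling frequency satisfies
\begin{equation}\label{original}
\omega_s>2\min_{\hF_e}\{\max|\bIm\sigma(L|_{\hF_e})|\},
\end{equation}
where $\hF_e$ runs over the generator-bounded spaces that contain the signal. A parallel result for system identification appears in \cite{zymgy}.

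Two classical routes lead to the sufficiency of \eqref{original}. The first goes through operator logarithms \cite{krabbe,hille}. It is the route of \cite{zly}, where the uniqueness of the principal logarithm is quoted from Krabbe \cite{krabbe}. The usual quick proof of that fact takes the holomorphic functional calculus and its composition rule \cite[Ch.~10]{rudin} as given. It recovers $L$ from the whole DT operator, and a further step, such as Runge's theorem, is needed to reach the scalar samples. (Mortini and Rupp \cite{mr} avoid the functional calculus, but their result concerns the existence of logarithms.) The second route estimates the growth of the signal in imaginary time and applies Carlson's theorem \cite{carlson}. That theorem has been proved by Phragm\'en--Lindel\"of estimates, by integral representations, and by boundary uniqueness in Hardy spaces \cite{hardy,boas,vag}.

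This work gives a direct proof that uses neither route. Under \eqref{original}, the Koopman operator for \emph{half} a sampling period has its spectrum in the right half-plane. If the samples are zero, the $z$-transform of the half-period samples is even. An even function whose singularities all lie in the right half-plane has no singularities, and it follows that the half-period samples are zero too. Repeating the step shows that the signal is zero. This one argument gives the uniqueness of both the signal and the principal logarithm. Necessity follows by adding a sine wave.

Section \ref{sec:pre} collects the background. Section \ref{sec:main} contains the whole proof of the theorem, followed by a consequence for reconstruction. Section \ref{sec:further} proves two supplementary facts that appear in \cite{zly} without proof. Section \ref{sec:con} concludes.

\subsection{Notation}
Banach spaces are complex and nonzero, and $\bN=\{0,1,2,\ldots\}$. We write $X^*$ for the dual of $X$, $\hL(X)$ for the bounded operators on $X$, and $\sigma(A)$ for the spectrum of $A\in\hL(X)$. We put
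\[
\beta(A)=\max\{|\bIm\lambda|:\lambda\in\sigma(A)\},
\]
so that $\beta(A\oplus B)=\max\{\beta(A),\beta(B)\}$.

\section{Preliminary}\label{sec:pre}

\subsection{Sampling problem}
Fix a sampling period $T_s>0$, and let $\omega_s=2\pi/T_s$ be the sampling frequency in rad/s. The samples of $g:\bR\to\bC$ are the numbers $g(kT_s)$, $k\in\bZ$. Adding $\sin(\pi t/T_s)$ to $g$ leaves them unchanged. Samples can thus identify $g$ only within a class of competitors, which is specified in Definition \ref{def:alias}.

\subsection{The Koopman operator}
The Koopman operator of the flow of time is the shift $(U^\tau g)(t)=g(t+\tau)$, and its generator is the derivative $Lg=g'$. A semigroup with bounded generator is given by the exponential series, $U^\tau=e^{\tau L}$.

We use the textbook identity
\begin{equation}\label{map}
\sigma(e^A)=\{e^\lambda:\lambda\in\sigma(A)\},\qquad A\in\hL(X),
\end{equation}
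which is also among the preliminaries of \cite{zly}. It does not require the functional calculus. In a maximal commutative subalgebra of $\hL(X)$ containing $A$, the spectrum of an element is the set of its values under the characters $\chi$ \cite[Ch.~11]{rudin}, and $\chi(e^A)=e^{\chi(A)}$.

A \emph{principal logarithm} of $Y\in\hL(X)$ is any $B\in\hL(X)$ with $e^B=Y$ and $\beta(B)<\pi$. Its uniqueness is not assumed. We write $B=\Log Y$ once uniqueness has been proved.

\section{The generalized sampling theorem}\label{sec:main}

\subsection{Signal class}

\begin{mydef}[Generator-bounded space \cite{zly}]\label{def:space}
A separable Banach space $\hF_e$ of functions $\bR\to\bC$ is generator-bounded if the shifts $U^\tau$, $\tau\ge0$, map it into itself and have a bounded generator $L|_{\hF_e}$ on it.
\end{mydef}

Unless stated otherwise, we also require the evaluation $\delta(g)=g(0)$ to be continuous on $\hF_e$. A \emph{signal} is a member of such a space. It satisfies
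\begin{equation}\label{orbit}
g(t)=\delta\big(e^{tL|_{\hF_e}}g\big),\qquad t\in\bR.
\end{equation}
For $t\ge0$ this is the definition of $U^t$. For $t<0$, the function $h=e^{tL|_{\hF_e}}g$ satisfies $U^{-t}h=g$, so $h(0)=g(t)$.

\begin{remark}[Continuity of evaluation]
This requirement is not written out in \cite{zly}, but all the examples there meet it. It is automatic in finite dimensions. For their weighted $L^2$ norms it follows from $|g(0)|\le\int_0^1(|g|+|g'|)\,{\rm d}t$. Appendix \ref{app:eval} shows that, without it, the samples may fail to identify a function even when \eqref{original} holds.
\end{remark}

The \emph{critical frequency} of a signal $g$ is
\begin{equation}\label{critical}
\omega_\gamma(g)=2\inf_{\hF_e\ni g}\beta(L|_{\hF_e}).
\end{equation}
This is the right-hand side of \eqref{original}. The infimum is attained (Proposition \ref{prop:min}), although the proof of the theorem does not use this fact.

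Aliasing is not defined formally in \cite{zly}. We take the definition given for generators in \cite[Definitions 7 and 8]{zymgy} and apply it to signals: a competitor must oscillate no faster than the original.

\begin{mydef}[Alias]\label{def:alias}
An alias of a signal $g$ is a signal $\hat g\ne g$ such that $\hat g(kT_s)=g(kT_s)$ for all $k\in\bZ$ and $\omega_\gamma(\hat g)\le\omega_\gamma(g)$.
\end{mydef}

The proof in \cite{zly} instead interprets the absence of aliasing as recovery of the generator by the principal logarithm. Theorem \ref{thm} covers both interpretations.

\subsection{The lower bound of sampling frequency}

We begin with the lemma that does the work.

\begin{lemma}[Halving the period]\label{lem:half}
Let $A\in\hL(X)$, $x\in X$, $\ell\in X^*$, and $f(t)=\ell(e^{tA}x)$. Let $T>0$ satisfy $\beta(A)<\pi/T$. If $f(kT)=0$ for all $k\in\bN$, then $f\equiv0$.
\end{lemma}

\begin{proof}
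Put $V=e^{TA/2}$. By \eqref{map}, the compact set $\sigma(V)$ lies in the half-plane $\bRe z>0$, and hence in a closed rectangle $Q$ within that half-plane. The function $R(z)=\ell((zI-V)^{-1}x)$ is holomorphic outside $Q$, and the geometric series gives
\begin{equation}\label{ztransform}
R(z)=\sum_{k=0}^\infty \frac{f(kT/2)}{z^{k+1}},\qquad |z|>\|V\|.
\end{equation}
The terms with even $k$ vanish. Thus $R(z)=R(-z)$ for large $|z|$, and therefore on the connected open set $\bC\setminus(Q\cup-Q)$. Since $Q$ and $-Q$ are disjoint, $R(z)$ and $R(-z)$ together define an entire function. It tends to zero at infinity, so it is zero by Liouville's theorem. By \eqref{ztransform}, $f(kT/2)=0$ for all $k\in\bN$.

The hypotheses now hold with $T/2$ in place of $T$. By induction, $f(T/2^n)=0$ for every $n$. The zeros of the entire function $f$ accumulate at $0$, so $f\equiv0$.
\end{proof}

The sampling theorem follows by applying Lemma \ref{lem:half} to a difference of two signals and to a difference of two semigroups.

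\begin{theorem}[Koopman operator-based sampling theorem]\label{thm}
Let $g$ belong to a generator-bounded space with continuous evaluation. The following are equivalent:
\begin{itemize}
\item[1)] $\omega_s>\omega_\gamma(g)$.
\item[2)] The signal $g$ has no alias.
\item[3)] On some generator-bounded space $\hF_e\ni g$, the operator $T_sL|_{\hF_e}$ is the unique principal logarithm of $U^{T_s}|_{\hF_e}$.
\end{itemize}
Moreover, 3) holds on every $\hF_e\ni g$ with $2\beta(L|_{\hF_e})<\omega_s$. In such a space, $g$ is the only function that takes the values $g(kT_s)$ at the times $kT_s$, $k\in\bN$, and for all $\tau\in\bR$,
\begin{equation}\label{recon}
g(\tau)=\Big[\exp\Big(\frac{\tau}{T_s}\Log(U^{T_s}|_{\hF_e})\Big)g\Big](0).
\end{equation}
\end{theorem}

\begin{proof}
Condition 1) says that some $\hF_e\ni g$ has $\beta(L|_{\hF_e})<\pi/T_s$. So 3) implies 1) by the definition of a principal logarithm. In the next two steps, $\hF_e$ is any such space and $L=L|_{\hF_e}$.

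\emph{1) implies 2).} Let $\hat g$ be a signal with $\omega_\gamma(\hat g)<\omega_s$ and $\hat g(kT_s)=g(kT_s)$ for $k\in\bN$. It lies in a space whose generator $\hat L$ has $\beta(\hat L)<\pi/T_s$. Apply Lemma \ref{lem:half} with $T=T_s$ and
\[
A=L\oplus\hat L,\quad x=(g,\hat g),\quad \ell(u,v)=u(0)-v(0).
\]
By \eqref{orbit}, $f=g-\hat g$, so $\hat g=g$. This excludes aliases and also proves uniqueness in $\hF_e$.

\emph{1) implies 3).} The operator $T_sL$ is a principal logarithm of $U^{T_s}|_{\hF_e}$. Suppose that $T_sB$ is one as well. For $h\in\hF_e$ and $\phi\in\hF_e^*$, apply Lemma \ref{lem:half} with $T=T_s$ and
\[
A=L\oplus B,\quad x=(h,h),\quad \ell(u,v)=\phi(u-v).
\]
It gives $\phi(e^{tL}h-e^{tB}h)=0$ for all $t$. Differentiating at $t=0$ yields $B=L$, since $h$ and $\phi$ are arbitrary. Formula \eqref{recon} is now \eqref{orbit}.

\emph{2) implies 1).} Suppose that $\omega_s\le\omega_\gamma(g)$. The function $\hat g(t)=g(t)+\sin(\pi t/T_s)$ differs from $g$ and has the same samples. Given any $\hF_e\ni g$, adjoin $e^{i\pi t/T_s}$ and then $e^{-i\pi t/T_s}$ as one-dimensional direct summands, skipping either one if it is already present. The resulting generator-bounded space contains $\hat g$. Its spectrum has gained at most the points $\pm i\pi/T_s$. These do not increase $\beta$, because $\beta(L|_{\hF_e})\ge\pi/T_s$. Hence $\omega_\gamma(\hat g)\le\omega_\gamma(g)$, and $\hat g$ is an alias.
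\end{proof}

\begin{remark}[The operator statement]
The equivalence of 1) and 3), together with \eqref{recon}, is what the proof in \cite{zly} establishes. Our proof of this part does not use the continuity of $\delta$. It remains valid word for word if that requirement is dropped, in \eqref{critical} as well.
\end{remark}

\begin{remark}[Connection with classical results]
The statement of Lemma \ref{lem:half} is a case of Carlson's theorem, for which the sine wave is the standard extremal example. The ingredients of the proof are also classical. Singularities of the generating function of the samples have long been studied in that theory \cite{carlson,hardy,boas}. Liouville's theorem applied to a resolvent is the usual proof that spectra are nonempty. Separation of $\sigma(V)$ from $-\sigma(V)$ is a familiar hypothesis in the study of operator roots \cite{hille,embry}. Repeated square roots are the basis of Briggs's method for logarithms \cite[Ch.~11]{higham}. The contribution here is the parity argument that combines them, which we have not seen in the literature.
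\end{remark}

\subsection{Reconstruction from samples}

Formula \eqref{recon} involves the whole DT operator. In \cite[Theorem 2]{zly}, it is rewritten in terms of samples under the assumption that time delays of $g$ form a basis. If a limit of finite sums is accepted, no basis is needed. This can be deduced from Runge's theorem, but it also follows at once from Lemma \ref{lem:half}.

\begin{corollary}[Reconstruction as a limit]
Let $\hF_e$ be generator-bounded with continuous evaluation, let $2\beta(L|_{\hF_e})<\omega_s$, and fix $\tau\in\bR$. There are coefficients $c_{n,k}$, independent of $g$, such that
\[
g(\tau)=\lim_{n\to\infty}\sum_{k=0}^{n}c_{n,k}\,g(kT_s)
\]
uniformly for $g$ in the unit ball of $\hF_e$.
\end{corollary}

\begin{proof}
Write $L=L|_{\hF_e}$. Take $X=\hL(\hF_e)$ and $x=I$, and let $A$ be left multiplication by $L$. Then $\sigma(A)\subset\sigma(L)$ and $e^{tA}x=e^{tL}$. By Lemma \ref{lem:half}, every $\ell\in X^*$ that annihilates all $e^{kT_sL}$, $k\in\bN$, annihilates $e^{\tau L}$. By the Hahn--Banach theorem, $e^{\tau L}$ lies in the closed span of these operators. Apply the approximating sums to $g$ and evaluate at $0$.
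\end{proof}

\section{Slow aliases and the minimizing space}\label{sec:further}

Two more assertions accompany the theorem in \cite{zly}. The first is that an undersampled signal has an alias whose spectrum lies in the strip $|\bIm\lambda|\le\omega_s/2$. The second is that some space attains the minimum in \eqref{original}. Neither was used above. We prove both, so that Theorem \ref{thm} is available in exactly the original form. The following lemma supplies the spaces.

\begin{lemma}[Spaces from growth bounds]\label{lem:space}
Let $a,b\ge0$. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and subadditive, with $\limsup_{y\to\infty}\varphi(y)/y\le b$. If $h$ is entire and
\[
|h(x+iy)|\le Ce^{a|x|+\varphi(|y|)},\qquad x,y\in\bR,
\]
then $h|_\bR$ lies in a generator-bounded space $\hF_e$ with continuous evaluation and $\beta(L|_{\hF_e})\le b$.
\end{lemma}

\begin{proof}
The weight $w(x+iy)=a|x|+\varphi(|y|)$ is subadditive and locally bounded. The entire functions with $\|u\|=\sup|u|e^{-w}<\infty$ form a Banach space with continuous evaluations. On it, the shift by $\zeta\in\bC$ has norm at most $e^{w(\zeta)}$. Cauchy's estimate on unit circles gives $\|u'\|\le e^{a+\varphi(1)}\|u\|$, and Taylor's formula shows that $e^{\zeta L}$ is the shift by $\zeta$.

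Let $\hF_e$ be the closed span of $1,h,h',h'',\ldots$, viewed as functions on $\bR$. It is separable and invariant under $L$, so it is generator-bounded. For $\lambda\in\sigma(L|_{\hF_e})$ and $y\in\bR$, \eqref{map} gives
\[
e^{-y\bIm\lambda}\le\|e^{iyL|_{\hF_e}}\|\le e^{\varphi(|y|)}.
\]
Letting $y\to\pm\infty$ yields $|\bIm\lambda|\le b$.
\end{proof}

\begin{proposition}[Slow alias]\label{prop:slow}
If $g$ is a signal and $\omega_s\le\omega_\gamma(g)$, then $g$ has an alias that lies in a generator-bounded space $\hF_e$ with $\beta(L|_{\hF_e})\le\omega_s/2$.
\end{proposition}

\begin{proof}
By \eqref{orbit}, $|g(t)|\le Ce^{(a-1)|t|}$ for some $C$ and some $a\ge1$. Put $a_k=a$ for $k\ge0$ and $a_k=-a$ for $k<0$. Consider the weighted cardinal series
\[
h(z)=\sum_{k\in\bZ}g(kT_s)\,e^{a_k(z-kT_s)}\sinc(z/T_s-k),
\]
where $\sinc z=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\omega z}{\rm d}\omega$. This is the series used in \cite{zly} for inverse Laplace-type signals, with two exponents instead of one. At $z=x+iy$, its $k$th term is at most
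\[
Ce^{-|k|T_s}e^{a|x|+\pi|y|/T_s}
\]
in modulus. Hence $h$ is entire, and Lemma \ref{lem:space} applies to both $h(z)$ and $h(z)+\sin(\pi z/T_s)$ with $\varphi(y)=\pi y/T_s$. Both have the samples of $g$, and at least one of them differs from $g$.
\end{proof}

\begin{proposition}[Minimizing space]\label{prop:min}
For every signal $g$, the infimum in \eqref{critical} is attained.
\end{proposition}

\begin{proof}
See Appendix \ref{app:min}.
\end{proof}

\begin{remark}[Where the alias lives]
An alias must be allowed to lie outside the space chosen for $g$. For example, sampling at any frequency is injective on the span of a single exponential $e^{i\omega t}$. For the same reason, Theorem \ref{thm} does not conflict with the classical theorem at the Nyquist rate itself, which admits only square-integrable competitors.
\end{remark}

\section{CONCLUSIONS}\label{sec:con}
The Koopman operator-based sampling theorem follows from a single observation about half a sampling period. Beyond basic facts on spectra, the proof uses a geometric series, the identity theorem, and Liouville's theorem. It identifies the generator from the DT operator and, when evaluation is continuous, the signal from its samples at nonnegative times. It also explains why amplitude growth is irrelevant: $\bRe\lambda$ changes only the modulus of $e^{\lambda T_s/2}$, so it cannot move this point out of the right half-plane. All results concern exact samples, and no claim is made about stability under noise.

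\appendices

\section{Proof of Proposition \ref{prop:min}}\label{app:min}
\begin{proof}
Choose spaces containing $g$ whose generators $L_n$ satisfy $b_n:=\beta(L_n)\to b:=\omega_\gamma(g)/2$. The function $G_n(s)=\delta((sI-L_n)^{-1}g)$ is holomorphic outside
\[
Q_n=\{s:|\bRe s|\le\|L_n\|,\ |\bIm s|\le b_n\}.
\]
For large $|s|$ it equals $\sum_{k\ge0}g^{(k)}(0)s^{-k-1}$, which does not depend on $n$. The compact set $Q_1\cup Q_n$ is star-shaped, so its complement is connected. Hence $G_1$ extends $G_n$ holomorphically to the complement of $Q_1\cap Q_n$.

Put $a=\|L_1\|+1$, and let $\Gamma_n$ be the boundary of the rectangle $|\bRe s|\le a$, $|\bIm s|\le b_n+1/n$. Deforming $\Gamma_n$ to a large circle and integrating term by term, we obtain
\[
\frac1{2\pi i}\int_{\Gamma_n}e^{sz}G_n(s)\,{\rm d}s=\sum_{k\ge0}g^{(k)}(0)\frac{z^k}{k!}.
\]
By \eqref{orbit}, this is the entire extension of $g$. So there are constants $c_n\ge0$ with
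\[
|g(x+iy)|\le\exp\big(c_n+a|x|+(b_n+1/n)|y|\big).
\]
The function $\varphi(y)=\inf_n\{c_n+(b_n+1/n)y\}$ is nonnegative, nondecreasing, and concave on $[0,\infty)$, and is therefore subadditive. It also satisfies $\limsup_{y\to\infty}\varphi(y)/y\le b$. Lemma \ref{lem:space} now gives a space $\hF_e\ni g$ with $\beta(L|_{\hF_e})\le b$.
\end{proof}

\section{Continuity of evaluation cannot be omitted}\label{app:eval}

\begin{proposition}
For all $c,T_s>0$, there is a space $\hF_e$ as in Definition \ref{def:space}, with no requirement on evaluation, that has $\beta(L|_{\hF_e})=c$ and contains a nonzero function whose samples all vanish.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the integral domain of finite sums $r(s)=\sum_jp_j(s)e^{\tau_js}$, with polynomials $p_j$ and distinct real $\tau_j$. Let $K$ be its field of fractions. An element $r$ acts on smooth functions as $\sum_jp_j(D)U^{\tau_j}$, where $D={\rm d}/{\rm d}t$.

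Let $W_+$ and $W_-$ be the spaces of smooth functions that vanish near $-\infty$ and near $+\infty$, respectively. Every $r\ne0$ acts bijectively on $W_+$. For a polynomial, this follows by solving a differential equation with zero initial data, and the inverse preserves vanishing on any half-line $(-\infty,t_0]$. In general, write $r=p_0(D)U^{\tau_0}(I+N)$, where $\tau_0$ is the largest shift present. The operator $N$ moves the left end of the support to the right by at least a fixed positive amount. Thus $\sum_k(-N)^k$ is locally a finite sum and inverts $I+N$. The case of $W_-$ is symmetric. Hence $W_+$ and $W_-$ are vector spaces over $K$.

Let $X$ be the space of $L^2$ functions band-limited to $[-c,c]$. It is generator-bounded with spectrum $i[-c,c]$. Taking Fourier transforms shows that it is a torsion-free $\mathcal R$-module, so it embeds in a vector space over $K$. Fix $x_0\in X\setminus\{0\}$ and an $\mathcal R$-linear map $\psi:X\to K$ with $\psi(x_0)=1$. Take a smooth $v\ne0$ with compact support in $(0,T_s)$, and use a cutoff to write $v-x_0=w_++w_-$ with $w_\pm\in W_\pm$. Define
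\[
\theta(x)=x+\psi(x)w_++\psi(x)w_-,\qquad x\in X,
\]
where the products are taken in $W_+$ and $W_-$, respectively. Then $\theta$ commutes with shifts and with $D$, and $\theta(x_0)=v$.

The map $\theta$ is injective. Indeed, suppose that $\theta(x)=0$ and $\psi(x)=r_1/r_2$. Applying $r_2$ gives $r_1v=r_1x_0-r_2x$. This function is both compactly supported and band-limited, so it is zero. Since $v\in W_+\setminus\{0\}$, we get $r_1=0$, and then $x=\theta(x)=0$. The space $\hF_e=\theta(X)$, with the norm carried over from $X$, has the stated properties.
\end{proof}

\end{document}
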